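# How Many Groups Does a Bayesian Beta-Binomial-Logit Model Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few groups with both successes and failures make the posterior of a Beta-Binomial-Logit model proper, whatever the group sizes. We ask how many groups it takes for this posterior to lie anywhere near the data. With the customary hyper-priors, no fixed number is enough when events are rare. For example, take the textbook hyper-prior $(a+b)^{-5/2}$ on the Beta parameters, fix the counts of $k$ groups, not all zero, and let the group sizes $n$ grow. Every observed rate tends to zero, yet the posterior of the population rate tends to Beta$(3/2,\,k+1)$. The sharp threshold for avoiding this collapse is $\frac32\log n/\log\log n$ groups with events. We derive it from a formula for the posterior odds of collapse that allows covariates and holds uniformly from the Poisson limit to the Gaussian limit. We also give a hyper-prior that needs only a fixed number of groups throughout this range.

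*Keywords:* objective Bayes, rare events, hierarchical models, shrinkage, posterior concentration.

## 1. INTRODUCTION

Success probabilities of related groups are often estimated by shrinking the observed proportions toward a regression surface. The Beta-Binomial-Logit (BBL) model (Williams, 1982; Kahn and Raftery, 1996) does this with conjugate random effects. Independently for $j=1,\dots,k$,

$$y_j\mid p_j\sim \mathrm{Bin}(n_j,p_j),\tag{1}$$

$$p_j\mid r,\boldsymbol\beta\sim \mathrm{Beta}(rp_j^E,\ rq_j^E),\tag{2}$$

$$p_j^E=1-q_j^E=\frac{\exp(\boldsymbol x_j^\top\boldsymbol\beta)}{1+\exp(\boldsymbol x_j^\top\boldsymbol\beta)},\tag{3}$$

where $\boldsymbol\beta\in\mathbf R^m$ and $r>0$ is a prior sample size. With an intercept alone this is the Beta-Binomial (BB) model, and all groups share one population rate $p^E$.

Three hyper-priors are customary. Albert (1988) and Daniels (1999) use $d\boldsymbol\beta\,dr/(1+r)^2$. Tak, Kelly and Morris (2017) use $d\boldsymbol\beta\,dr/r^2$, the analogue of Stein's harmonic prior. For the BB model, Gelman et al. (2013, Chapter 5) use $dp^E\,dr/r^{3/2}$, which is $(a+b)^{-5/2}da\,db$ in the Beta parameters. Tak and Morris (2017) show that all three give a proper posterior once the groups with $0<y_j<n_j$ number at least two and have a covariate matrix of full rank. This condition does not involve the group sizes, but the constants in their likelihood bounds do. We ask what those constants conceal.

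Suppose that five hospitals each record one event in a million cases. The hyper-prior of Gelman et al. gives a proper posterior. That posterior assigns probability greater than 0.8 to a population rate above 1%, which is ten thousand times every observed rate (Section 4.1). More event-free cases do not help: the posterior of $p^E$ converges to Beta$(3/2,6)$, whose mean is 20%.

We call this behavior *collapse* and determine the number of groups that prevents it. Table 1 lists the thresholds, all of which follow from one formula, (16). For rare events the threshold grows without bound. For common events the formula returns the condition $k\ge m+3$ known from the Gaussian model with the harmonic prior. We then show that a different hyper-prior on the intercept removes the problem, and that no fixed change to the hyper-prior on $r$ alone can do so.

Section 2 specifies the hyper-priors and the sampling framework. Section 3 states the results and relates them to earlier work, and Section 4 gives two examples. All proofs are in the appendices.

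## 2. INFERENTIAL MODEL

Write $z_j=n_j-y_j$, $\bar y_j=y_j/n_j$, $a_j=rp_j^E$ and $b_j=rq_j^E$. By conjugacy,

$$p_j\mid r,\boldsymbol\beta,\boldsymbol y\sim\mathrm{Beta}(y_j+a_j,\ z_j+b_j).\tag{4}$$

The mean of (4) is $\hat p_j=(1-B_j)\bar y_j+B_jp_j^E$, with shrinkage factor $B_j=r/(r+n_j)$.

The first covariate is the constant 1 and the others are centered, so $\beta_1$ is the average of the $\boldsymbol x_j^\top\boldsymbol\beta$. Let $\bar p=1-\bar q=e^{\beta_1}/(1+e^{\beta_1})$. We consider hyper-prior densities $f(r)g(\boldsymbol\beta)$ with

$$f(r)=(t+r)^{-u-1},\qquad g(\boldsymbol\beta)=(\bar p\,\bar q)^v,\qquad t\ge0,\ u>0,\ v\in\mathbf R.\tag{5}$$

Put $w=u+v$. Let $u_0=u$ if $t=0$, and $u_0=0$ if $t>0$. We call (5) *standard* if either $t=0$ and $w>0$, or $t>0$ and $v=0$. The three customary choices are standard, with $(t,u,v)=(1,1,0)$, $(0,1,0)$ and $(0,\frac12,1)$.

The likelihood of the hyper-parameters is $L(r,\boldsymbol\beta)=\prod_j\pi_j$, where

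$$\pi_j=\frac{\Gamma(a_j+y_j)}{\Gamma(a_j)\,y_j!}\cdot\frac{\Gamma(b_j+z_j)}{\Gamma(b_j)\,z_j!}\cdot\frac{\Gamma(r)\,n_j!}{\Gamma(r+n_j)}.\tag{6}$$

We denote their posterior distribution by $\Pi$.

The data come from (1)–(3) with true values $\boldsymbol\beta^0$ and $r_0\in(0,\infty]$. The true value of $p_j^E$ is $p_j^0=1-q_j^0$, and $r_0=\infty$ means that $p_j=p_j^0$. Fix $K\ge1$. A *setting* is a design and true values, together with a typical size $n$ and a typical rate $\rho\in(0,1]$, such that

$$n/K\le n_j\le Kn,\qquad \|\boldsymbol x_j\|\le K,\qquad \|\boldsymbol\beta^0-(\log\rho)\boldsymbol e_1\|\le K,\qquad \rho r_*\ge2.\tag{7}$$

Here $\boldsymbol e_1=(1,0,\dots,0)^\top$ and $r_*=\min(n,r_0)$. The last condition keeps the expected counts and the true Beta shape parameters away from zero. Define

$$\lambda=n\rho,\qquad \ell=\log(e/\rho),\qquad \sigma=(\rho r_*)^{-1/2}.\tag{8}$$

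Thus $\lambda$ is the order of the expected counts, $\ell$ measures rarity, and $\sigma$ is the order of the coefficient of variation of $\bar y_j$.

Limits are taken along arbitrary sequences of settings, in which $k$ may be bounded or unbounded. The letters $c$ and $C$ denote positive constants depending only on $K,m,t,u,v$ and the number $\varepsilon$ below, and $\asymp$ means equality up to such constants. Terms written $O_P(k)$ are uniform over settings.

## 3. POSTERIOR COLLAPSE

**Definition 3.1.** Following Tak and Morris (2017), group $j$ is *interior* if $0<y_j<n_j$ and *extreme* otherwise. Let $W_y$ be the set of interior groups, $k_y$ its size, and $\boldsymbol X_y$ their covariate matrix. Fix $\varepsilon\in(0,1)$ and put $v^-=\max(-v,0)$. The data are *well spread* if

$$\sum_{j\in W_y}|\boldsymbol x_j^\top\boldsymbol\gamma|\ \ge\ v^-|\gamma_1|+\varepsilon k\|\boldsymbol\gamma\|\quad\text{for all }\boldsymbol\gamma\in\mathbf R^m.\tag{9}$$

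In each setting, $\mathcal E$ denotes a set of well-spread data sets with $k_y>u_0$.

For a fixed design, $v\ge0$ and small $\varepsilon$, condition (9) says only that rank$(\boldsymbol X_y)=m$. For the BB model it says that $k_y\ge v^-+\varepsilon k$.

For small $\varepsilon$, (9) holds with probability tending to one if $k\to\infty$, $\rho\to0$, and the eigenvalues of $k^{-1}\sum_j\boldsymbol x_j\boldsymbol x_j^\top$ stay away from zero. Indeed, $P(y_j>0)\ge (Ey_j)^2/Ey_j^2\ge c$ and $P(y_j=n_j)\le p_j^0\to0$, so Chebyshev's inequality bounds $k^{-1}\boldsymbol X_y^\top\boldsymbol X_y$ from below.

Tak and Morris bound $L$ above by a data-dependent multiple of $\{r/(1+r)\}^{k_y}\prod_{j\in W_y}p_j^Eq_j^E$. On $\mathcal E$ this bound is integrable against (5), so the posterior is proper there. (For $t=0$ they require $k_y\ge u+1$, but $k_y>u$ already makes the integral finite.)

We say that the posterior *concentrates* on a set $G$ if $1_{\mathcal E}\,\Pi(G^c)\to0$ in probability.

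**Definition 3.2.** The posterior is *regular* if, for every sequence $R\to\infty$, it concentrates on

$$\{\,r_*/R\le r\le R^kr_*,\ \ \|\boldsymbol\beta-\boldsymbol\beta^0\|\le R\sigma\,\}.$$

It *collapses* if $\rho\to0$ and, for every fixed $\alpha>0$, it concentrates on

$$\{\,r\le\rho^{-\alpha},\ \ \min_jp_j^E\ge\rho^\alpha\,\}.$$

Regularity is a modest demand: $k$ groups should locate the regression surface to within the noise of a single group. Under collapse, all shrinkage factors vanish and every $p_j^E$ is too large by a factor $\rho^{-1+o(1)}$.

### 3.1. Conditions for posterior collapse

Table 1 gives the required number of groups in three regimes.

**Table 1.** Behavior of the posterior on $\mathcal E$. In the first row, $\alpha>0$ is any fixed number.

| Regime | Standard hyper-prior | $t=0$ and $w\le0$ |
|---|---|---|
| $\rho\to0$ and $\sigma$ bounded away from 0 (bounded expected counts, or persistent heterogeneity) | Collapses if $k_y\le(1-\alpha)w\ell/\log\ell$. Regular if $k_y\ge(1+\alpha)w\ell/\log\ell$. | Regular if $k>m+2u$ and $k_y>u+1$ |
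| $k$ fixed, $r_0\ge n\to\infty$, and $\lambda=n^\phi$ with $0<\phi<1$ | Regular if $k\ge m+2u+2w(1-\phi)/\phi$. Collapses otherwise. | Same |
| $k$ and $\rho$ fixed, $\sigma\to0$ (Gaussian limit) | Regular if $k>m+2u$. Otherwise $r/r_*\to0$. | Same |

We need bounds on (6) whose constants are free of $n_j$ and $y_j$. Let $\mathrm{KL}(\xi\|\xi')$ be the Kullback–Leibler divergence between Bernoulli distributions, and put

$$D_j=\min_{0<\xi<1}\big\{n_j\mathrm{KL}(\bar y_j\|\xi)+r\,\mathrm{KL}(p_j^E\|\xi)\big\}.\tag{10}$$

The minimizer is the shrinkage estimate $\hat p_j$. Write $\wedge$ and $\vee$ for minimum and maximum, and let $s(x)=x\wedge\sqrt x$. The next lemma is a form of Stirling's formula.

**Lemma 3.1.** *Up to absolute constants, $\pi_j\asymp S_je^{-D_j}$. For an interior group,*

$$S_j=\frac{n_j}{y_jz_j}\,\frac{s(a_j\wedge y_j)\,s(b_j\wedge z_j)}{s(r\wedge n_j)}.\tag{11}$$

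*If $y_j=0$, then $S_j=s(b_j\wedge n_j)/s(r\wedge n_j)$. If $y_j=n_j$, then $S_j=s(a_j\wedge n_j)/s(r\wedge n_j)$.*

*Proof.* Given in Appendix A. ∎

Next we integrate out $\boldsymbol\beta$. For $r\le1/\rho$, let $h(r)=\ell-\log^+r$. Define

$$\theta(r)=\begin{cases}1\wedge\dfrac1{rh(r)},&r\le1/\rho,\\[2mm] \rho,&r>1/\rho,\end{cases}\qquad \kappa(r)=1\vee\sqrt{\rho\,(r\wedge r_*)},\qquad \boldsymbol\gamma=\boldsymbol\beta-\boldsymbol\beta^0-\log\{\theta(r)/\rho\}\,\boldsymbol e_1.\tag{12}$$

Note that $\rho\le\theta\le1$. Given $r$, the posterior will place the $p_j^E$ at the order $\theta(r)$, which agrees with the true order $\rho$ only when $r$ is at least of order $1/\rho$. The integrated likelihood is described by

$$\Psi(r)=\begin{cases}\theta^v\,(r\theta)^{k_y},&r\le1/\rho,\\ \rho^v\kappa^{k-m},&r>1/\rho.\end{cases}\tag{13}$$

**Theorem 3.1.** *Let $g$ be as in (5). Let $f\ge0$ be any non-random function with $\int_1^\infty f<\infty$, possibly depending on the setting. On well-spread data, uniformly in $f$,*

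$$\lambda^k\iint e^{ck\sqrt{\kappa\|\boldsymbol\gamma\|}}\,L\,f\,g\ d\boldsymbol\beta\,dr\ \le\ e^{O_P(k)}\int_0^\infty\Psi f\,dr,\tag{14}$$

$$\lambda^k\iint L\,f\,g\ d\boldsymbol\beta\,dr\ \ge\ e^{-O_P(k)}\int_0^{r_0}\Psi f\,dr.\tag{15}$$

*Proof.* Given in Appendix B. ∎

The cause of collapse can be read from (13). Moving $r$ from $1/\rho$ down to 1 costs only a factor $\ell$ of likelihood per interior group, because a Beta distribution with a tiny first parameter spreads its mass over many orders of magnitude. The hyper-prior rewards the same move by roughly $\rho^{-w}$. The balance between the two is

$$\Lambda=w\log\frac1\rho\;-\;(k_y-u_0)\log\ell\;-\;\log\int_1^{1/\sigma}x^{k-m-2u-1}\,dx.\tag{16}$$

When $k>m+2u$, the last logarithm equals $(k-m-2u)\log(1/\sigma)+O(k)$.

**Theorem 3.2.** *For a standard hyper-prior, on $\mathcal E$,*

$$\log\frac{\Pi(r\le1)}{\Pi(r\ge1/\rho)}=\Lambda+O_P(k).$$

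*Moreover:*

*(i) If $\Lambda/k\to+\infty$ uniformly on $\mathcal E$, the posterior collapses.*

*(ii) If $\Lambda/k\to-\infty$ uniformly on $\mathcal E$ and $k>m+2u$, the posterior is regular.*

*(iii) If $k\le m+2u$ and $\sigma\to0$, the posterior concentrates on $\{r\le r_*/R\}$ for every fixed $R$.*

*In particular, the middle column of Table 1 holds.*

*Proof.* Given in Appendix C. ∎

The first row of Table 1 is not only a small-count phenomenon. If the true $p_j$ have a fixed positive coefficient of variation, then $r_0\rho$ is bounded, and the threshold $w\ell/\log\ell$ applies however large the groups are.

The collapsed posterior has an explicit form.

**Theorem 3.3.** *Let $t=0$ and $w>0$, and suppose that $\Lambda/k\to+\infty$ uniformly on $\mathcal E$. Then, on $\mathcal E$, the total variation distance between $\Pi$ and the following distribution $\Pi^*$ tends to zero in probability. Under $\Pi^*$, the density of $\boldsymbol\beta$ is proportional to*

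$$g(\boldsymbol\beta)\,\Big(\sum_{j=1}^kp_j^E\Big)^{u-k_y}\prod_{j\in W_y}p_j^E\ \prod_{j=1}^kq_j^E,\tag{17}$$

*and $\ell r\sum_jp_j^E$ is an independent Gamma$(k_y-u,1)$ variable. In the BB model, (17) says that*

$$p^E\sim\mathrm{Beta}(u+v,\ k+v).$$

*Proof.* Given in Appendix D. ∎

The Beta limit does not depend on the counts at all, not even through $k_y$. The results also apply to a single data set, with no sampling assumption.

**Corollary 3.1.** *Fix a standard hyper-prior, the covariates, and counts $\boldsymbol y$ that satisfy (9) and $k_y>u_0$. Let the $n_j$ tend to infinity with bounded ratios. Then the posterior collapses with $\rho=2/n$, and if $t=0$ the posterior of $\boldsymbol\beta$ converges to (17). The posterior of $n_jp_j$ converges weakly to Gamma$(y_j,1)$ if $y_j>0$, and to the point mass at zero if $y_j=0$.*

*Proof.* Given in Appendix E. ∎

Collapse therefore affects the random effects too. For a group with no events, every equal-tailed credible interval ends at $o(1/n)$, and so misses any true rate of order $1/n$.

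Formula (16) suggests taking $w=0$, that is,

$$\frac{d\boldsymbol\beta\,dr}{r^{u+1}(\bar p\,\bar q)^u}=A^{u-1}\,dA\,d\boldsymbol\beta,\qquad A=\frac1{r\bar p\,\bar q}.\tag{18}$$

Here $A$ is the usual approximation to the variance of a random effect on the logit scale.

**Theorem 3.4.** *Let $t=0$ and $w\le0$. If $k>m+2u$, and $k_y>u+1$ on $\mathcal E$, then the posterior is regular along every sequence of settings. For (18), neither inequality can be weakened.*

*Proof.* Given in Appendix F. ∎

In the BB model with $u=\frac12$, this replaces $(a+b)^{-5/2}$ by

$$(a+b)^{1/2}(ab)^{-3/2}.\tag{19}$$

Three groups, two of them interior, then suffice for all sizes and rates allowed by (7).

The change to $g$ is essential. If $v\ge0$, no fixed $f$ keeps the shrinkage factors away from both 0 and 1.

**Theorem 3.5.** *Let $v\ge0$. Fix the covariates, well-spread counts, and any density $f$, proper or improper, that yields a proper posterior. Let $\Pi_i$ be the posterior when all group sizes equal $n=2^i$, for $i\ge i_0$ with $i_0$ large. Then for every fixed $R>1$,*

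$$\frac1N\sum_{i=i_0}^N\Pi_i(n/R\le r\le Rn)=O\!\left(\frac{\log N}N\right).$$

*In particular, the posterior is not regular along this sequence.*

*Proof.* Given in Appendix G. ∎

### 3.2. Relation to previous studies

Tak and Morris (2017) treat propriety, and propose as future work the evaluation of frequency properties on the data sets where the posterior is proper. Our results are an evaluation of that kind. They also motivate $dr/r^2$ by the harmonic prior of the Gaussian model. That model needs $k\ge m+3$ (Morris and Tang, 2011), a requirement absent from the BBL propriety conditions. The last two rows of Table 1 show that it survives as a condition for regularity, and that it strengthens to $k\ge m+2/\phi$ when counts are of order $n^\phi$.

Hadjicostas and Berry (1999) study improper posteriors in the Poisson-Gamma model, the rare-event limit of (1)–(2). Such impropriety lies behind our results. With equal exposures and no covariates, the Poisson-Gamma likelihood depends on the shrinkage factor through $B^{ka}(1-B)^{\sum y_j}$, where $a$ is the Gamma shape. This is not integrable against $dB/B^2$ when $ka\le1$. Tak, Kelly and Morris (2017) recommend the Binomial model when the Poisson mean is unknown, because its propriety has been verified. Corollary 3.1 shows that this substitution gives a proper posterior that eventually collapses. Impropriety of the limit does not by itself yield the thresholds or the limit law, and we know of no earlier statement of either.

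For a single Binomial sample, Fudenberg, He and Imhof (2017) show that priors behaving like powers near the boundary give small relative error once the expected count exceeds a constant, however rare the event. The second row of Table 1 shows that this fails for the population rate of a hierarchical model, even with power-law hyper-priors and expected counts tending to infinity.

The idea behind (18) has precedents. Christiansen and Morris (1997) place their Poisson hyper-prior on the Gamma shape, which is approximately $1/A$ here. Gelman (2006) recommends a flat prior on the random-effect standard deviation in Gaussian models. Our contribution on this point is the uniform guarantee in Theorem 3.4 and its converse in Theorem 3.5. The prior-mass and Markov arguments in Appendix B are familiar from posterior contraction theory (Ghosal, Ghosh and van der Vaart, 2000).

## 4. EXAMPLES

### 4.1. Data with one event per million

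Let $k=5$, $y_j=1$ and $n_j=n=10^6$, with hyper-prior $dp^E\,dr/r^{3/2}$. With $a=rp^E$ and $b=rq^E$,

$$\pi_j=\frac{n\,a\,q^E}{n-1+r}\prod_{i=1}^{n-2}\frac{i+b}{i+r}.$$

If $p^E\ge0.01$, then $r\le100a$. Since $\sum_{i\le n}1/i<14.393$, we get $\pi_j\ge aq^Ee^{-14.4a}$. Integrating first over $r$, the unnormalized posterior mass of $\{p^E\ge0.01\}$ is at least

$$\Gamma(4.5)\,72^{-4.5}\int_{0.01}^1x^{1/2}(1-x)^5dx>2.8\times10^{-9}.$$

For the complement, let $T=\log\{(n-1+r)/(1+r)\}$, so that $\pi_j\le\frac n{n-2}(1-e^{-T})\,ae^{-aT}$. When $r\le100$ we have $T\ge9.2$, and the mass of $\{p^E<0.01,\ r\le100\}$ is at most

$$1.001\,\Gamma(4.5)\,46^{-4.5}\cdot\tfrac23\,10^{-3}<2.6\times10^{-10}.$$

Integrating first over $p^E$, the mass of $\{r>100\}$ is at most

$$1.001\,\frac{5!}{5^6}\int_{100}^\infty r^{-5/2}(1-e^{-T})^5\,T^{-6}\,dr<3.1\times10^{-10}.$$

To check the last number, use $T\ge6.9$, $4.6$ and $2.39$ on the three decades from $10^2$ to $10^5$. Beyond $10^5$, use $(1-e^{-T})^5T^{-6}\le(n-1+r)/(n-2)$. The four pieces of the integral are below $6.2$, $2.3$, $3.6$ and $27.5$ times $10^{-9}$.

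Hence $\Pi(p^E\ge0.01)>2.8/(2.8+0.57)>0.8$.

### 4.2. Data of five growing hospitals

Tak and Morris (2017) analyze five hospitals with death counts $(3,4,1,1,1)$, and a hypothetical version with counts $(1,2,0,0,0)$. Fit the BB model to either one, keep the counts, and multiply the caseloads by a growing factor.

Under $d\beta_1\,dr/r^2$, both data sets give the same limiting posterior for the population mortality rate, Beta$(1,5)$. For the second data set, the posterior also becomes certain that three hospitals have rates of smaller order than the other two.

Under (19), both data sets meet the conditions of Theorem 3.4. The posterior distributions of $\log(np^E)$ and $\log(r/n)$ are then tight, so the population rate stays on the scale of the data and the shrinkage does not degenerate.

## 5. CONCLUSION

Under a standard hyper-prior, a proper BBL posterior can lie many orders of magnitude from the data. Formula (16) gives the odds of this failure, and for rare events with bounded counts it takes about $w\log n/\log\log n$ interior groups to prevent it. Placing the power-law hyper-prior on the logit-scale variance, as in (18), reduces the requirement to a constant.

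Some questions remain. Regularity concerns posterior probabilities and quantiles; we make no claim about posterior means or exact nominal coverage. The $O_P(k)$ error in Theorem 3.2 determines the leading term of the growing threshold but not the next one. Finally, Theorems 3.2–3.5 treat hyper-priors that are fixed in advance. Choices that scale with the group sizes, such as $t\propto n$, can be examined with Theorem 3.1.

## APPENDIX A: PROOF OF LEMMA 3.1

By Stirling's formula and the pole of $\Gamma$ at zero, $\Gamma(x)\asymp x^xe^{-x}/s(x)$ on $(0,\infty)$. For $a>0$ and an integer $y\ge1$, it follows that

$$\frac{\Gamma(a+y)}{\Gamma(a)\,y!}\asymp\frac{(a+y)^{a+y}}{a^ay^y}\cdot\frac{s(a)}{\sqrt{y(a+y)}}\asymp\frac{(a+y)^{a+y}}{a^ay^y}\cdot\frac{s(a\wedge y)}y.$$

The second step is checked separately for $a\le y$ and $a>y$. For $y=0$, the left side and $(a+y)^{a+y}/(a^ay^y)$ both equal one.

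Apply this to the three factors of (6). The power terms combine to

$$\frac{\hat p_j^{\,a_j+y_j}(1-\hat p_j)^{b_j+z_j}}{\bar y_j^{\,y_j}(1-\bar y_j)^{z_j}(p_j^E)^{a_j}(q_j^E)^{b_j}}=e^{-D_j},$$

and the remaining terms give $S_j$.

## APPENDIX B: PROOF OF THEOREM 3.1

**Step 1: preliminaries.** Let $H^2(\xi,\xi')=(\sqrt\xi-\sqrt{\xi'})^2+(\sqrt{1-\xi}-\sqrt{1-\xi'})^2$. Then $H$ is a metric, and

$$c\,\xi(1-\xi)\{(\operatorname{logit}\xi-\operatorname{logit}\xi')^2\wedge1\}\le H^2(\xi,\xi')\le\mathrm{KL}(\xi\|\xi')\le\frac{(\xi-\xi')^2}{\xi'(1-\xi')}.\tag{B1}$$

The last two inequalities are standard. For the first, $H$ is comparable to the difference of $\arcsin\sqrt\xi$ at the two points. The derivative of this function with respect to $\operatorname{logit}\xi$ is $\frac12\sqrt{\xi(1-\xi)}$, which changes by a bounded factor over a unit logit interval.

By (7), $p_j^0\asymp\rho$ and $q_j^0\asymp1$. Also $\operatorname{Var}(\bar y_j)\le p_j^0q_j^0(1/n_j+1/r_0)$. Put $q_j=1-p_j$. The digamma bounds $\log x-1/x\le\psi(x)\le\log x$ give

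$$E\log(p_j^0/p_j)\le\frac1{r_0p_j^0},\qquad E\log(q_j^0/q_j)\le\frac1{r_0q_j^0}.\tag{B2}$$

Since $\log^+x\le\log x+1/x$, both $E\log^+(p_j^0/p_j)$ and $E\log^+(q_j^0/q_j)$ are at most $C$.

Define the following function of $y_j$:

$$d_j=1+\frac{y_j}\lambda+\log^+\frac\lambda{y_j\vee1}+\log^+\frac n{z_j\vee1}+r_*H^2(\bar y_j,p_j^0).$$

We claim that $Ed_j\le C$. The third term is at most $\log^+\{2\lambda/(n_jp_j)\}+n_jp_j/(y_j+1)$, and $E\{n_jp_j/(y_j+1)\mid p_j\}\le1$. The fourth term is handled in the same way, and the fifth by (B1) and the variance bound. Hence $\sum_jd_j=O_P(k)$.

Write

$$I_j=1_{\{j\in W_y\}},\qquad \delta_j=\boldsymbol x_j^\top\boldsymbol\gamma,\qquad \omega_j=p_j^E/\theta,\qquad H_j=H(\bar y_j,p_j^E).$$

By (7) and (12), $\omega_j/q_j^E\asymp e^{\delta_j}$. Therefore

$$\omega_jq_j^E\le(1+\omega_j)^2\min(\omega_j/q_j^E,\ q_j^E/\omega_j)\le C(1+\omega_j)^2e^{-|\delta_j|}.\tag{B3}$$

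**Step 2: two lower bounds on $D_j$.** For all $(r,\boldsymbol\beta)$,

$$D_j\ge c\,(r\wedge n)H_j^2,\qquad D_j\ge c\,\omega_j-d_j.\tag{B4}$$

The first follows from (B1) and the triangle inequality. The second is trivial for $r\le1/\ell$, where $\omega_j\le1$.

For larger $r$, use the variational bound $\mathrm{KL}(\xi'\|\xi)\ge T\xi'-\xi(e^T-1)$, valid for every real $T$. In (10), lower the weight $n_j$ to $1/(K\rho)$ and take $T=-1$ in that term. In the other term take $T=\log\{1+1/(2K\rho r)\}$. The total coefficient of $\xi$ is then nonnegative, so

$$D_j\ge rp_j^E\log\Big(1+\frac1{2K\rho r}\Big)-\frac{y_j}\lambda.$$

The function $r\log\{1+1/(2K\rho r)\}$ is increasing, and it is at least $c\,rh(r)$ for $r\le1/\rho$. It is therefore at least $c/\theta(r)$ for all $r\ge1/\ell$, which proves (B4).

**Step 3: upper bounds for one group.** For an extreme group, $\lambda\le e^{d_j}$, so Lemma 3.1 gives $\lambda\pi_j\le e^{Cd_j-D_j}$. For an interior group it gives

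$$\lambda\pi_j\le e^{Cd_j-D_j}\min\{s(a_j\wedge y_j),\ s(b_j\wedge z_j)\}.\tag{B5}$$

The minimum is at most $a_j\wedge b_j\le2r\theta\omega_jq_j^E$. With (B3) and (B4), we obtain for all $r$

$$\lambda\pi_j\le e^{Cd_j-c\omega_j}\big(r\theta e^{-|\delta_j|}\big)^{I_j}.\tag{B6}$$

Now let $r\ge1/\rho$ and $\tau=\sqrt{\rho(r\wedge n)}$, so that $1\le\kappa\le\tau\le\sqrt\lambda$. In (B5), use $\sqrt{a_j}=\tau\sqrt{\omega_j}$ if $r\le n$, and $\sqrt{y_j}\le\tau\sqrt{d_j}$ if $r>n$. By (B4), every group then satisfies

$$\lambda\pi_j\le\tau\,e^{Cd_j-D_j/2}.\tag{B7}$$

Interior groups also satisfy

$$\lambda\pi_j\le\tau^4(1+\omega_j)^2e^{Cd_j-|\delta_j|}.\tag{B8}$$

For $r\le n$ this follows from (B6). For $r>n$ it follows from (B3), $\lambda=\tau^2$, and the Markov bound $\pi_j\le n_j(p_j^E\wedge q_j^E)$.

Put $\eta=\varepsilon/(2K)$. We claim that, for $r\ge1/\rho$,

$$\lambda\pi_j\le\tau\exp\{Cd_j-(1-\eta)I_j|\delta_j|-cD_j\}.\tag{B9}$$

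For extreme groups this follows from (B7). For an interior group, $|\operatorname{logit}\bar y_j-\log\rho|\le Cd_j$ and $\bar y_j(1-\bar y_j)\ge\rho e^{-Cd_j}$. Choose $C_1$ so that $|\delta_j|>C_1d_j$ forces the logits of $\bar y_j$ and $p_j^E$ to differ by at least one.

If $|\delta_j|\le C_1d_j$, then (B9) again follows from (B7). Otherwise, (B1) and (B4) give $D_j\ge\tau^2e^{-Cd_j}$. Together with the second bound in (B4), this implies $\tau^3(1+\omega_j)^2e^{-\eta D_j/4}\le e^{Cd_j}$. Multiplying (B7) raised to the power $\eta$ by (B8) raised to the power $1-\eta$ now proves (B9).

**Step 4: proof of (14).** If $v\ge0$, then $\bar p\le\max_jp_j^E$ gives $g\le\theta^v\max_j\omega_j^v$. If $v<0$, then $\bar p\,\bar q\ge e^{-|\beta_1|}/4$ gives $g\le C\theta^ve^{|v||\gamma_1|}$. In both cases,

$$g\,e^{-c\sum_j\omega_j}\le C\theta^ve^{v^-|\gamma_1|}.\tag{B10}$$

For $r\le1/\rho$, (B6), (B10) and (9) give

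$$\lambda^kLg\le e^{C\sum_jd_j}\,\Psi(r)\,e^{-\varepsilon k\|\boldsymbol\gamma\|}.\tag{B11}$$

Integration proves (14) on this range of $r$.

For $r>1/\rho$ we have $\boldsymbol\gamma=\boldsymbol\beta-\boldsymbol\beta^0$. The triangle inequality, (B1) and $\kappa^2\le\rho r_*$ give

$$\tau^2H_j^2/\rho\ \ge\ \kappa^2H_j^2/\rho\ \ge\ c\kappa^2(\delta_j^2\wedge1)-d_j.$$

Also $\sum_j(\delta_j^2\wedge1)\ge ck(\|\boldsymbol\gamma\|^2\wedge1)$. This follows from (9) and the Cauchy–Schwarz inequality when $\|\boldsymbol\gamma\|\le1/K$, and from monotonicity along rays otherwise. Finally,

$$\kappa^2(\|\boldsymbol\gamma\|^2\wedge1)+\|\boldsymbol\gamma\|\ge\sqrt{\kappa\|\boldsymbol\gamma\|}-1.$$

Split $cD_j$ in (B9) into three equal parts and apply (B4) to each. Use one part in (B10), use one in the inequalities just displayed, and keep the third. By (9), $(1-\eta)\sum_jI_j|\delta_j|\ge v^-|\gamma_1|+\varepsilon k\|\boldsymbol\gamma\|/2$. We obtain

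$$\lambda^kLg\le e^{C\sum_jd_j}\,\rho^v\,e^{-2ck\sqrt{\kappa\|\boldsymbol\gamma\|}}\prod_jU_j,\qquad U_j=\tau\exp(-c\tau^2H_j^2/\rho-C_2d_j).\tag{B12}$$

The constant $C_2$ may be made as large as we wish by enlarging $C$.

We show that $EU_j\le C\kappa$. This is immediate if $\tau=\kappa$. Otherwise $r_0<r\wedge n$ and $\kappa=\sqrt{\rho r_0}$. Then (B7) at the true parameter gives $P(y_j=y)\le e^{Cd_j}\kappa/\lambda$, with $d_j$ evaluated at $y$. For large $C_2$, with $x_0=(n_jp_j^E/\lambda)^{1/2}$,

$$EU_j\le\frac{\kappa\tau}\lambda\sum_{y\ge0}\exp\big\{-y/\lambda-c\tau^2(\sqrt{y/\lambda}-x_0)^2\big\}.$$

The summand is unimodal in $y$ and at most one. The sum is therefore at most

$$1+2\lambda\int_0^\infty xe^{-x^2}e^{-c\tau^2(x-x_0)^2}dx\le1+C\lambda/\tau.$$

Since $\tau\le\lambda$, this gives $EU_j\le C\kappa$.

The $U_j$ are independent, and $\int e^{-ck\sqrt{\kappa\|\boldsymbol\gamma\|}}d\boldsymbol\gamma\le C\kappa^{-m}$. Hence

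$$E\iint_{r>1/\rho}\rho^ve^{-ck\sqrt{\kappa\|\boldsymbol\gamma\|}}\prod_jU_j\ f\,d\boldsymbol\gamma\,dr\le e^{Ck}\int_{1/\rho}^\infty\Psi f\,dr.$$

Markov's inequality and (B12) complete the proof of (14).

**Step 5: proof of (15).** Restrict the integral to $r\le r_0$ and $\|\boldsymbol\gamma\|\le1/\kappa$. There $p_j^E\asymp\theta$, $q_j^E\asymp1$ and $g\asymp\theta^v$.

We use $s(\alpha x)\ge\alpha s(x)$ for $0<\alpha\le1$. For an interior group, each of

$$\frac{\lambda n_j}{y_jz_j},\qquad \frac{b_j\wedge z_j}{r\wedge n_j},\qquad \frac{a_j\wedge y_j}{(r\theta)\wedge\lambda}$$

is at least $e^{-Cd_j}$. If $y_j=0$, then $S_j\ge q_j^E$. If $y_j=n_j$, then $S_j\ge p_j^E\ge c/n\ge e^{-Cd_j}$. Now $s\{(r\theta)\wedge\lambda\}$ equals $r\theta$ for $r\le1/\rho$, and equals $\kappa$ for $1/\rho<r\le r_0$. Since $\lambda\ge\kappa$, in both ranges

$$\lambda^kLg\ge\Psi(r)\,\kappa^m\exp\Big(-C\sum_jd_j-\sum_jD_j\Big).\tag{B13}$$

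To bound $D_j$, take $\xi$ in (10) to be the true random effect $p_j$:

$$D_j\le n_j\mathrm{KL}(\bar y_j\|p_j)+r\,\mathrm{KL}(p_j^E\|p_j^0)+rp_j^E\log\frac{p_j^0}{p_j}+rq_j^E\log\frac{q_j^0}{q_j}.\tag{B14}$$

By (B1), the first term has expectation at most one.

Suppose that $r\le1/\rho$. Then $r\theta\le1/h$ and $1+\log(\theta/\rho)\le h$. The second term of (B14) is at most $Cr\theta\{1+\log(\theta/\rho)\}+Cr\rho\le C$. The last two terms sum to at most $C\log^+(p_j^0/p_j)+\rho^{-1}\log(1/q_j)$. By (B2), $D_j$ is thus bounded by a variable that is free of $(r,\boldsymbol\beta)$ and has expectation at most $C$. Integrating (B13) gives the part of (15) with $r\le1/\rho$.

For $1/\rho<r\le r_*$, (B1), (B2) and (B14) give $ED_j\le1+Cr\rho/\kappa^2+Cr/r_0\le C$. For $r_*<r\le r_0$ we have $r_*=n$, and the choice $\xi=p_j^E$ gives

$$ED_j\le \frac{n_jE(\bar y_j-p_j^E)^2}{p_j^Eq_j^E}\le C.$$

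Let $Q$ be the probability measure proportional to $\Psi\kappa^mf$ on $\{1/\rho<r\le r_0,\ \|\boldsymbol\gamma\|\le1/\kappa\}$. Its normalizing constant is comparable to $\int_{1/\rho}^{r_0}\Psi f\,dr$, and if this is zero there is nothing to prove. Jensen's and Markov's inequalities give

$$\int e^{-\sum_jD_j}dQ\ge\exp\Big(-\int\sum_jD_j\,dQ\Big)=e^{-O_P(k)}.$$

With (B13), this completes the proof of (15).

## APPENDIX C: PROOF OF THEOREM 3.2

Let $\mu$ be the measure $\Psi f\,dr$, and put

$$\nu=k-m-2u,\qquad J=k_y+v,\qquad Z_0=\ell^{\,u_0-k_y},\qquad Z_1=\rho^w\int_1^{1/\sigma}x^{\nu-1}dx.$$

Then $\Lambda=\log(Z_0/Z_1)$ and $\ell^{-J}\le Z_0$. Taking $\boldsymbol\gamma=\boldsymbol e_1$ in (9) gives $k_y\ge\varepsilon k$ and $J\ge\varepsilon k$. Since $1/\sigma\ge\sqrt2$,

$$\rho^w\le CZ_1,\qquad \rho^w\sigma^{-\nu}\le CkZ_1.\tag{C1}$$

We estimate $\mu$ on three ranges. First, direct integration of (13) gives

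$$e^{-Ck}Z_0\le\mu(0,1]\le CZ_0.\tag{C2}$$

Indeed, for $t=0$ the interval $(0,1/\ell]$ contributes $Z_0/(k_y-u)$, and $(1/\ell,1]$ contributes at most $Z_0/w$. For $t>0$, we have $f\asymp1$ and $\Psi=(r\wedge\ell^{-1})^{k_y}$ on $(0,1]$.

Second, on $[1,1/\rho]$ the substitution $h=\ell-\log r$ turns $\mu$ into a measure comparable to $\rho^we^{wh}h^{-J}dh$. For $h\ge2J/w$, the logarithmic derivative of this density is at least $w/2$. For $h\le2J/w$, we have $e^{wh}\le e^{Ck}$. Thus, for $1\le r_1\le r_2\le1/\rho$,

$$\mu[r_1,r_2]\le Cr_1^{-w}h(r_1)^{-J}+e^{Ck}\rho^wh(r_2)^{-J}.\tag{C3}$$

Third, on $[1/\rho,r_*]$ the measure $\mu$ is comparable to $\rho^w\kappa^{\nu-1}d\kappa$, and beyond $r_*$ the function $\Psi$ is constant. So

$$\mu[1/\rho,r_*]\asymp Z_1,\qquad \mu[xr_*,\infty)\asymp x^{-u}\rho^w\sigma^{-\nu}\quad(x\ge1).\tag{C4}$$

Applying Theorem 3.1 to $f1_{(0,1]}$ and to $f1_{[1/\rho,\infty)}$ proves the formula for the odds. The same theorem shows, for every non-random set $F$ of values of $r$, that

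$$\Pi(r\in F)\le e^{O_P(k)}\frac{\mu(F)}{Z_0+Z_1},\qquad \Pi(\kappa\|\boldsymbol\gamma\|>R)\le e^{O_P(k)-ck\sqrt R}.\tag{C5}$$

Call a quantity *negligible* if it is at most $e^{-Mk}(Z_0+Z_1)$ on $\mathcal E$ for some non-random $M\to\infty$. If $\mu(F)$ is negligible, the posterior concentrates on $\{r\notin F\}$.

**(i)** Since $\Lambda\le w\ell+C$, the hypothesis forces $k=o(\ell)$, and in particular $\rho\to0$. For $0<\alpha\le\frac12$, (C1), (C3) and (C4) give

$$\mu[\rho^{-\alpha},\infty)\le e^{Ck}(\rho^{\alpha w}Z_0+Z_1),$$

which is negligible. For any $R\to\infty$, the posterior therefore concentrates on

$$G_\alpha=\{r\le\rho^{-\alpha},\ \|\boldsymbol\gamma\|\le R\}.$$

On this set $\ell/2\le h\le\ell$, and so

$$p_j^E\ge ce^{-KR}\rho^\alpha/\ell,\qquad a_j\le Ce^{KR}/\ell.\tag{C6}$$

Since $R$ may grow slowly and $\alpha$ is arbitrary, the posterior collapses.

**(ii)** Here $\nu\ge ck$. Let $R\to\infty$. By (C1) and (C4), $\mu[R^kr_*,\infty)$ is negligible. For $\mu(0,r_*/R]$ there are two cases.

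If $\sigma^{-2}\le\sqrt R$, then $r_*/R\le1/(\rho\sqrt R)$. By (C2) and (C3),

$$\mu(0,r_*/R]\le CZ_0+e^{Ck}(\log R)^{-J}Z_1.$$

If $\sigma^{-2}>\sqrt R$, then by (C1)–(C3) and the form of $\mu$ on $[1/\rho,r_*]$,

$$\mu(0,r_*/R]\le CZ_0+e^{Ck}\rho^w+C\rho^w(\sigma\sqrt R)^{-\nu}\le CZ_0+e^{Ck}R^{-\nu/4}Z_1.$$

Both bounds are negligible. So the posterior concentrates on $\{r_*/R\le r\le R^kr_*,\ \kappa\|\boldsymbol\gamma\|\le R\}$.

On that set $\kappa\ge1/(\sigma\sqrt R)$. If $r<1/\rho$ there, then $\sigma\sqrt R>1$ and $0\le\log(\theta/\rho)\le\log R$. Otherwise $\theta=\rho$. In either case,

$$\|\boldsymbol\beta-\boldsymbol\beta^0\|\le(R^{3/2}+R^{1/2}\log R)\,\sigma.$$

Since $R\to\infty$ is arbitrary, the posterior is regular.

**(iii)** Here $k$ is bounded and $\nu\le0$. For fixed $R$, $\mu[r_*/R,\infty)=O(\rho^w\sigma^{-\nu})$. This is $o(Z_1)$, because $Z_1\ge c\rho^w$ if $\nu<0$ and $Z_1=\rho^w\log(1/\sigma)$ if $\nu=0$. Theorem 3.1 gives the claim. This argument does not use the sign of $w$.

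**Table 1.** In the first row, $\Lambda=w\ell-(k_y-u_0)\log\ell+O(k)$ and $k\le k_y/\varepsilon$, so (i) and (ii) apply. In the second row, if $\nu>0$ then

$$\Lambda=\{w(1-\phi)-\nu\phi/2\}\log n-(k_y-u_0)\log\log n+O(1),$$

and if $\nu\le0$ then $\Lambda\to+\infty$. In the third row, $\Lambda\to-\infty$ if $\nu>0$, and (iii) covers $\nu\le0$.

## APPENDIX D: PROOF OF THEOREM 3.3

By Appendix C, $k=o(\ell)$. Choose $R\to\infty$ with $ke^{KR}/\ell\to0$, and let $G=G_{1/2}$. The posterior concentrates on $G$. Define

$$L^*=\prod_{j=1}^ka_j^{I_j}\,q_j^E\,e^{-\ell a_j}.$$

Integrating out $r$ shows that $\Pi^*$ has density proportional to $L^*fg$. In the BB model, (17) is proportional to $(p^E)^{u+v}(q^E)^{k+v}$, and $d\beta_1=dp^E/(p^Eq^E)$ gives the stated Beta distribution.

**Step 1: $L$ is close to a multiple of $L^*$ on $G$.** Since $\sum_j\bar y_j=O_P(k\rho)\to0$, we may assume that $y_j\le n_j/2$ for all $j$. Then (6) equals $a_j^{I_j}q_j^EV_j$ times a factor free of $(r,\boldsymbol\beta)$, where

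$$\log V_j=\sum_{1\le i<y_j}\log\Big(1+\frac{a_j}i\Big)-\sum_{1\le i<z_j}\log\Big(1+\frac{a_j}{i+b_j}\Big)-\sum_{z_j\le i<n_j}\log\Big(1+\frac ri\Big).$$

On $G$, eventually $a_j\le1$ by (C6). The three sums are, respectively,

$$a_j\log(y_j\vee1)+O(a_j),\qquad a_j\log n+O\{a_j\log(e+r)\},\qquad O(\rho^{1/2}d_j).$$

Moreover, $\log\{(y_j\vee1)/n\}=-\ell+O(d_j)$. So for some $c_y$ free of $(r,\boldsymbol\beta)$,

$$(e+r)^{-\zeta}\le\frac L{c_yL^*}\le(e+r)^\zeta\quad\text{on }G,\tag{D1}$$

where $\zeta=C(e^{KR}/\ell+\rho^{1/2})\sum_jd_j\to0$ in probability.

**Step 2: $\Pi^*$ is proper and controls $\boldsymbol\gamma$.** For $r\le\rho^{-1/2}$ we have $\omega_j-1\le\ell a_j\le2\omega_j$. The argument for (B11) gives $L^*g\le e^{Ck}\Psi e^{-\varepsilon k\|\boldsymbol\gamma\|}$. Also $L^*g\ge e^{-Ck}\Psi$ when $\|\boldsymbol\gamma\|\le1$.

For larger $r$, the same upper bound with $\theta$ replaced by $1/(\ell r)$ gives $\int L^*g\,d\boldsymbol\beta\le e^{Ck}\ell^{-k_y}(\ell r)^{-v}$. This is integrable against $f$ because $w>0$. Hence $\Pi^*$ is proper, and

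$$\Pi^*(r\le\rho^{-1/2},\ \|\boldsymbol\gamma\|>R)\le e^{Ck-\varepsilon kR/2}\to0.\tag{D2}$$

**Step 3: a moment of $r$.** Let $T=\sum_jp_j^E$ and hold the slopes fixed. Using $\bar p\le T$, the derivative of the logarithm of (17) with respect to $\beta_1$ is

$$v(1-2\bar p)+\sum_{j\in W_y}q_j^E-T-(k_y-u)\frac{\sum_jp_j^Eq_j^E}T\ \ge\ w-2(1+|v|)T.$$

Let $\beta_1^\circ$ be the point where $T$ equals $T_0=\min\{\frac12,\ w/(4+4|v|)\}$. To the left of $\beta_1^\circ$ the derivative is at least $w/2$. Conditionally on the slopes, therefore, $\Pi^*(\beta_1\le\beta_1^\circ-x)\le e^{-wx/2}$ for $x\ge0$.

Since $0\le\partial\log T/\partial\beta_1\le1$, it follows that $\Pi^*(T\le T_0e^{-x})\le e^{-wx/2}$. With $c_0=1\wedge(w/4)$, this gives $E^*T^{-c_0}\le C$. The variable $\ell rT$ is independent of $T$ and has mean at most $k$, so

$$E^*r^{c_0}\le C(k/\ell)^{c_0}\to0.\tag{D3}$$

By (D2) and (D3), $\Pi^*(G)\to1$. By (D1), (D3) and Jensen's inequality, once $\zeta\le c_0$,

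$$E^*\Big\{1_G\Big|\frac L{c_yL^*}-1\Big|\Big\}\le E^*(e+r)^\zeta-1\le C^{\zeta/c_0}-1\to0$$

in probability. The two distributions conditioned on $G$ thus merge in total variation, and both give $G$ probability tending to one.

## APPENDIX E: PROOF OF COROLLARY 3.1

Take $n=n_1$, $\rho=2/n$, $r_0=\infty$ and $\boldsymbol\beta^0=(\log\rho)\boldsymbol e_1$. In these settings, the Poisson approximation shows that the fixed vector $\boldsymbol y$ has probability bounded away from zero. Every bound or limit that holds in probability on $\mathcal E=\{\boldsymbol y\}$ therefore holds for $\boldsymbol y$ itself.

Here $\Lambda=w\log n-O(\log\log n)\to\infty$, so Theorems 3.2(i) and 3.3 apply. On $G_{1/2}$ with $R$ growing slowly, (C6) gives $a_j\to0$, and $b_j/n\to0$. The limits for $n_jp_j$ follow from (4).

## APPENDIX F: PROOF OF THEOREM 3.4

We keep the notation of Appendix C. Bounds (C1) and (C4) hold for every $w$.

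For $r\le1/\rho$, put $\tilde h(r)=\ell-\log r$. If $r\ge1$, then $r\theta\tilde h=1$. If $r<1$, then $r\theta\tilde h\le1+r\log(1/r)\le2$. Since $\theta\ge\rho$ and $w\le0$,

$$\Psi f=\theta^w(r\theta)^{k_y-u}/r\le\rho^w(2/\tilde h)^{k_y-u}/r.$$

The integer $k_y$ exceeds $u+1$ and is at least $\varepsilon k$, so $k_y-u-1\ge ck$. Integration gives

$$\mu(0,r_2]\le e^{Ck}\rho^w\,\tilde h(r_2)^{-ck}\qquad(r_2\le1/\rho).\tag{F1}$$

Thus $\mu(0,\infty)\le e^{Ck}Z_1$, and (C5) holds with $Z_0$ replaced by zero. Now repeat part (ii) of Appendix C, with (F1) in place of (C2) and (C3). The two bounds on $\mu(0,r_*/R]$ become $e^{Ck}(\log R)^{-ck}Z_1$ and $e^{Ck}R^{-\nu/4}Z_1$. Both are negligible, and the rest of the argument is unchanged. The posterior is regular.

For sharpness, let $w=0$. If $k\le m+2u$, part (iii) of Appendix C shows that regularity fails when $\sigma\to0$. If $u<k_y\le u+1$, fix the counts as in Appendix E. Then $\mu[1,1/\rho]=\int_1^\ell h^{u-k_y}dh\to\infty$, while $\mu[n/R,\infty)$ stays bounded for fixed $R$. By Theorem 3.1, $\Pi(r\ge n/R)\to0$, and regularity fails again.

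## APPENDIX G: PROOF OF THEOREM 3.5

Let $F(x)=\int_x^\infty f$. Propriety implies $F(1)<\infty$, because for fixed data $L$ is bounded away from zero on $\{r\ge1,\ \|\boldsymbol\beta\|\le1\}$. Enlarge $R$ so that $R=2^{i_1}$ for an integer $i_1$. Use the settings of Appendix E, and let constants depend also on $f$, $R$ and the data. We may discard finitely many $i$.

Choose a compact interval in $(0,\infty)$ on which $f$ has positive integral. For large $n$, $\Psi\ge c\,\ell^{-k_y-v}$ on that interval. For $r\ge n/R$, $\Psi\asymp\rho^v$.

Put $\Delta=N^{-k_y-v}$. For $i\le N$ we have $\ell\le N$, and $\rho^v\le1$. Theorem 3.1 therefore gives

$$\Pi_i(n/R\le r\le Rn)\le C\,\frac{F(n/R)-F(Rn)}{F(n/R)+\Delta}\le C\log\frac{F(2^{i-i_1})+\Delta}{F(2^{i+i_1})+\Delta}.$$

The sum over $i\le N$ telescopes to at most $2i_1C\log\{1+F(1)/\Delta\}=O(\log N)$.
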